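# A SHORT PROOF OF THE CONSISTENCY OF THE EMPIRICAL REGULARITY INDEX

Claude

*Autonomous unpublished manuscript*

Berlinet and Servien proved that an empirical estimator of the regularity index $\alpha_x$ of a probability measure on $\mathbb R^d$ is weakly and strongly consistent, under conditions on a deterministic sequence of radii $\delta_n\to0$. We obtain both theorems at once from a single binomial inequality, proved here in a few lines. As in their work, the only assumption on the measure is that the index exists at the point $x$. The same argument relaxes their condition for strong consistency from $n\delta_n^{2(d+\alpha_x)}/\ln n\to\infty$ to $n\delta_n^{d+2\alpha_x}/\ln n\to\infty$.

*Keywords:* regularity index, Lebesgue point, small ball probability, Chernoff bound

*Classification:* 62G05

## 1. INTRODUCTION

The regularity index of a measure at a point is the exponent of the first correction to the ratio between the mass and the volume of a small ball. It was introduced by Beirlant, Berlinet and Biau [1], who estimated it by nearest neighbour methods. Berlinet and Servien [2] proposed an estimator based on the numbers of observations in three concentric balls, and established its weak and strong consistency without assuming a density. Estimators of the index are also studied in Servien's thesis [7]. The proof in [2] is the only one we know for their two theorems.

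This note gives a simpler proof. The estimator is unchanged when its three inputs are shifted and rescaled together. After a suitable shift and rescaling, each input converges to a constant, so the estimator converges by continuity. Only one ball has to be considered at a time, and one inequality gives both modes of convergence.

The tools are classical. The inequality is the Bernstein–Chernoff bound for a binomial variable [3, 5], and bounds of this kind are the usual route to almost sure results for kernel estimators (see for instance [4]). The cancellation in a ratio of differences at three scales is the idea behind the estimator of [1], and it also appears in Pickands' estimator of the extreme value index [6]. Our contribution is the shorter argument and the weaker condition for strong consistency that comes with it.

Section 2 fixes the notation and describes the earlier proof. The theorems are stated in Section 3, proved in Section 4 and illustrated in Section 5.

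## 2. NOTATION AND FORMER RESULTS

Fix a probability measure $\mu$ on $\mathbb R^d$ and a point $x$. Write $B_r$ for the open Euclidean ball of radius $r$ about $x$, write $V_d$ for the volume of the unit ball, and put

$$\varphi_r=\frac{\mu(B_r)}{V_d\,r^d}.$$

Following [1], we call $x$ a *Lebesgue point of $\mu$ with regularity index $\alpha=\alpha_x>0$* if there are real constants $\ell\ge0$ and $C\neq0$ such that

$$\varphi_r=\ell+Cr^{\alpha}+o(r^{\alpha})\qquad\text{as } r\downarrow0. \tag{1}$$

For $\tau>1$, it is shown in [1] that $(\varphi_{\tau^2r}-\varphi_{\tau r})/(\varphi_{\tau r}-\varphi_r)\to\tau^\alpha$. The proof in [2] factors the empirical version of this ratio into the deterministic ratio and two random quotients, and then treats the two modes of convergence separately. For weak consistency, it computes the asymptotic variances and covariance of the estimates on nested balls, and from them the asymptotic variance of each quotient. For strong consistency, it bounds the quotients again by Hoeffding's inequality.

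The proof below needs neither the factorization, nor the variance and covariance lemma, nor Hoeffding's inequality. It uses no result from [1] or [2].

## 3. THE EMPIRICAL ESTIMATOR AND ITS CONVERGENCE

Let $X_1,X_2,\dots$ be independent with law $\mu$, and set

$$\varphi_{n,r}=\frac{\#\{i\le n: X_i\in B_r\}}{n\,V_d\,r^d}.$$

Fix $\tau>1$ and a deterministic sequence $(\delta_n)$ of positive numbers. Define

$$g(u,v,w)=\frac1{\ln\tau}\,\ln\frac{w-v}{v-u}\qquad\text{if } v\ne u\ \text{ and }\ \frac{w-v}{v-u}>1,$$

and $g(u,v,w)=0$ otherwise. The estimator of [2] is

$$\widehat\alpha_n=g\big(\varphi_{n,\delta_n},\ \varphi_{n,\tau\delta_n},\ \varphi_{n,\tau^2\delta_n}\big).$$

**Theorem 3.1. (Weak consistency)** Assume (1). If $\delta_n\to0$ and $n\delta_n^{d+2\alpha}\to\infty$, then $\widehat\alpha_n\to\alpha$ in probability.

**Theorem 3.2. (Strong consistency)** Assume (1). If $\delta_n\to0$ and $n\delta_n^{d+2\alpha}/\ln n\to\infty$, then $\widehat\alpha_n\to\alpha$ almost surely.

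The first statement is Theorem 3.1 of [2]. The second contains Theorem 3.2 of [2], which assumes $n\delta_n^{2(d+\alpha)}/\ln n\to\infty$, because $\delta_n^{d+2\alpha}\ge\delta_n^{2(d+\alpha)}$ once $\delta_n\le1$.

## 4. PROOFS

**Lemma 4.1.** If $r>0$, $K\ge\varphi_r$ and $0<t\le1$, then

$$P\big(|\varphi_{n,r}-\varphi_r|\ge 2Kt\big)\le2\exp\big(-nKV_d\,r^d\,t^2\big).$$

*Proof of Lemma 4.1.* The number $N$ of observations in $B_r$ is binomial with parameters $n$ and $p=\mu(B_r)$, and $p\le q:=KV_dr^d$. For $s=\pm t$, the inequalities $1+y\le e^y$ and $e^s-1-s\le s^2$ (valid for $|s|\le1$) give

$$E\,e^{s(N-np)}=e^{-snp}\big(1+p(e^s-1)\big)^n\le e^{np(e^s-1-s)}\le e^{nqt^2}.$$

The event in the lemma is $\{|N-np|\ge2nqt\}$. By Markov's inequality, each of its two tails has probability at most $e^{nqt^2-2nqt^2}=e^{-nqt^2}$. □

*Proof of Theorems 3.1 and 3.2.* Fix $c\in\{1,\tau,\tau^2\}$ and $\varepsilon>0$. By (1) and $\delta_n\to0$, Lemma 4.1 applies for all large $n$ with $r=c\delta_n$, $K=\ell+1$ and $t=\varepsilon\delta_n^\alpha$. Since $Kc^d\ge1$, it gives

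$$P\left(\frac{|\varphi_{n,c\delta_n}-\varphi_{c\delta_n}|}{\delta_n^\alpha}\ge2K\varepsilon\right)\le2\exp\big(-V_d\,\varepsilon^2\,n\delta_n^{d+2\alpha}\big). \tag{2}$$

In Theorem 3.1 the right side tends to $0$. In Theorem 3.2 it is eventually at most $2n^{-2}$, so the Borel–Cantelli lemma applies. As $\varepsilon$ is arbitrary, $(\varphi_{n,c\delta_n}-\varphi_{c\delta_n})/\delta_n^\alpha\to0$, in probability in the first case and almost surely in the second. By (1), it follows that, in the same sense,

$$Y_n(c):=\frac{\varphi_{n,c\delta_n}-\ell}{\delta_n^\alpha}\longrightarrow Cc^\alpha .$$

Shifting and rescaling the three arguments of $g$ together does not change its value. Hence, again in the same sense,

$$\widehat\alpha_n=g\big(Y_n(1),Y_n(\tau),Y_n(\tau^2)\big)\longrightarrow g\big(C,\,C\tau^\alpha,\,C\tau^{2\alpha}\big)=\alpha .$$

Here $g$ is continuous at the limit point, because there $v-u=C(\tau^\alpha-1)\ne0$ and $(w-v)/(v-u)=\tau^\alpha>1$. □

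**Remark.** Lemma 4.1 takes into account that the ball has mass $O(\delta_n^d)$, whereas Hoeffding's bound does not depend on this mass. The exponent obtained in [2] is therefore smaller than the one in (2) by a factor of order $\delta_n^d$, and it need not diverge under the hypotheses of Theorem 3.1. Keeping this factor makes a separate proof of weak consistency unnecessary, and it also gives the weaker hypothesis in Theorem 3.2.

## 5. EXAMPLES

In both examples $d=1$, $x=0$ and $a>0$.

### 5.1. A measure with a density

Let $\mu$ have density $b(1+|y|^a)$ on $(-1,1)$, where $b=(a+1)/(2a+4)$. For $r\le1$,

$$\varphi_r=b+\frac{b}{a+1}\,r^a,$$

so (1) holds with $\alpha=a$. Take $\delta_n=n^{-\beta}$. The result of [2] gives almost sure convergence for $0<\beta<1/(2+2a)$. Theorem 3.2 gives it for $0<\beta<1/(1+2a)$, which is the whole range covered by the weak consistency theorem. For $a=1/2$, the upper bound on $\beta$ rises from $1/3$ to $1/2$.

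### 5.2. A purely atomic measure

We modify the discrete measure of [2, Section 5.2]. Give the point $1/i$ the mass $i^{-1-a}-(i+1)^{-1-a}$, for $i\ge1$. These masses sum to $1$, and the same telescoping gives

$$\mu(B_r)=\big(\lfloor1/r\rfloor+1\big)^{-1-a}=r^{1+a}\big(1+o(1)\big).$$

Thus (1) holds with $\ell=0$, $C=1/2$ and $\alpha=a$. Although $\mu$ has no absolutely continuous part, $\widehat\alpha_n\to a$ almost surely for $\delta_n=n^{-\beta}$ with $0<\beta<1/(1+2a)$.
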